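# Sparse Rewards Correct the Smallest Errors First, at a Universal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of learning from sparse rewards usually ask how long learning takes, and the answer depends on nearly every detail of the task. In this paper, we ask how much reward an agent must collect in order to learn. We answer this question exactly for the target pursuit model of Vastola and Rajan, in the limit of a small target. We show that every squared singular value of the policy error falls at the same constant rate per unit of reward until it reaches zero. Errors are therefore corrected smallest first, each at a price that depends on neither the state distribution nor the shape of the reward. In ordinary time, this produces a plateau followed by a simultaneous collapse of all remaining errors. We also show that, up to the collapse, the law survives the sampling noise of REINFORCE with one explicit correction. For isotropic Gaussian states, this yields an exact critical learning rate at which the expected price becomes infinite.

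## 1 Introduction

When rewards are sparse, most episodes teach a policy gradient learner almost nothing. Learning time then mixes two things: how long the agent waits for reward, and how much reward it needs. The first has been studied extensively. Much less is known about the second.

Vastola and Rajan (2026a) recently introduced a setting in which both can be examined. A linear policy must land on a small target whose position depends on observed features. Without features, learning is exponentially slow. With them, errors in the feature weights scatter the agent's endpoint and act as exploration. They analyze this *implicit curriculum* for isotropic Gaussian features whose variance is so large that the bias is frozen while the weights move. Since weight errors are also what the agent must eventually remove, the curriculum is used up as learning proceeds.

How much reward does this take, and which errors are removed first? Existing theory does not say. Solvable models of perceptrons and recurrent networks characterize plateau lengths (Patel et al., 2025; Maoutsa, 2026). Work on sequence models bounds the number of reward queries (Mousavi-Hosseini and Erdogdu, 2026) and describes progress from easy to hard problems (Huang et al., 2026). Maoutsa (2026) uses the same change of time variable as we do, in order to separate waiting from progress. In the pursuit model, the error spectrum turns out to be exactly solvable in this variable, without Gaussianity or a separation of time scales. Our main contributions are as follows:

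- **Each error mode has a universal price.** A mode of initial size $d$ is learned when cumulative reward, multiplied by the learning rate, reaches $d^2/2$. (Sec. 3)
- **The cheapest mode determines learning time.** Once it is learned, all other modes vanish at once. We identify this time and give a sharp bound on it. (Sec. 4)
- **Sampling noise raises the price.** Noise preserves the gaps between squared singular values even when the parameters remain random. For isotropic Gaussian states, we find exactly when the expected price is finite. (Sec. 5)

Complete proofs are in the appendices.

## 2 Mathematical formulation

We use the model of Vastola and Rajan (2026a), which builds on Vastola and Rajan (2026b), but allow general state distributions and reward shapes. As in their analysis of the implicit curriculum, we omit the effort cost.

**Task structure.** In each episode the agent observes a state $z\in\mathbb R^F$ with density $\rho$ and moves to an endpoint in $\mathbb R^D$. Its mean endpoint and the target are both affine in $z$. We write $W\in\mathbb R^{D\times F}$ and $b\in\mathbb R^D$ for the *differences* between the agent's and the target's weights and biases, and set

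$$\Theta:=[\,W\ \ b\,],\qquad x:=(z,1),\qquad u:=\Theta x/\epsilon .$$

Exploration adds $\epsilon\xi$ to the endpoint, where $\xi\sim\mathcal N(0,I)$. The agent therefore misses the target by $\epsilon(u+\xi)$.

**Reward structure.** The reward is $G:=\epsilon^{-D}\psi(u+\xi)$, where $\psi$ is a probability density with $\psi(y)\le Ce^{-c|y|}$. The parameter $\epsilon\in(0,1/2]$ sets both the target size and the exploration scale. We study $\epsilon\to0$, in which initial errors are large compared to both. The expected reward is

$$p_\epsilon(\Theta):=\epsilon^{-D}\,\mathbb E\,\phi(u),\qquad \phi(u):=\mathbb E_\xi\,\psi(u+\xi).$$

We assume that $\rho$ and $\phi$ are *regular*. By this we mean that each is a positive $C^2$ density $f$ satisfying

$$f(y)\le Ce^{-c|y|},\qquad |\nabla f(y)|+\|\nabla^2f(y)\|\le C(1+|y|)^kf(y)$$

for some constants. For example, $\rho$ may be any finite mixture of nondegenerate Gaussians. The reward may be Gaussian, as in the original model, or a hit-or-miss reward on any bounded region of positive volume.

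**Policy learning dynamics.** REINFORCE (Williams, 1992) with learning rate $h$ updates the error according to

$$\Theta_{n+1}=\Theta_n+\frac h\epsilon\,G_n\,\xi_nx_n^T. \tag{1}$$

The original model has separate parameters for each of $M$ time steps. If exploration is isotropic and equal across steps, averaging their updates gives exactly Eq. 1, for every $M$. The mean update is $h\nabla p_\epsilon$, so in the time variable $\tau=hn$ the average dynamics are

$$\frac{d\Theta}{d\tau}=\nabla p_\epsilon(\Theta). \tag{2}$$

Our results on Eq. 2 hold for any regular $\phi$, and so also cover anisotropic exploration.

**Error modes and cumulative reward.** Let $K:=\Theta\Theta^T=WW^T+bb^T$. Let $\sigma_1\le\dots\le\sigma_D$ be the square roots of its eigenvalues, and $d_1\le\dots\le d_D$ their initial values. We call these the sizes of the *error modes*. Cumulative reward, multiplied by the learning rate, is

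$$R_n:=h\sum_{j<n}G_j\quad\text{for Eq. 1},\qquad R(\tau):=\int_0^\tau p_\epsilon(\Theta(\tau'))\,d\tau'\quad\text{for Eq. 2}.$$

The *price* of a mode is the value of $R$ at which it is learned. Throughout, $\|\cdot\|$ is the operator norm, and constants may depend on $\rho$, $\psi$, $\phi$ and $\Theta_0$, but not on $\epsilon$.

## 3 Cumulative reward determines the error spectrum

We begin with the average dynamics. We require only that the initial policy is on target for *some* state, i.e., that $b_0$ lies in the range of $W_0$. When $F\ge D$, this holds for almost every initialization.

**Theorem 1.** *Suppose $b_0\in\operatorname{range}W_0$. There are constants $C,k$ such that, with $\delta:=C\epsilon\log^k(1/\epsilon)$, the solution of Eq. 2 satisfies*

$$\Big|\,\sigma_i(\tau)^2-\big(d_i^2-2R(\tau)\big)_+\Big|\le4\delta(d_i+\delta)\qquad\text{for all }i\text{ and all }\tau\ge0 . \tag{3}$$

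*If $\phi$ is radially symmetric, then also*

$$\sup_{\tau\ge0}\big\|K(\tau)-(K_0-2R(\tau)I)_+\big\|=O(\sqrt\delta), \tag{4}$$

*where $(\cdot)_+$ replaces negative eigenvalues by zero.*

**The law comes from a scaling property.** If $W$ has rank $D$, then $p_\epsilon(\Theta)$ tends to $q(\Theta)$, the density of the mean miss $\Theta x$ at zero. Whatever the state distribution, $q(L\Theta)=q(\Theta)/|\det L|$ for every invertible matrix $L$. Differentiating at $L=I$ gives

$$(\nabla\log q)\,\Theta^T=-I. \tag{5}$$

Since $dR=q\,d\tau$ in this limit, we obtain $dK/dR=-2I$.

This argument fails as soon as one mode is learned, because $q$ then diverges. The main step of the proof (Appendix A) is a replacement for Eq. 5 that holds at finite $\epsilon$ and stays accurate however degenerate $\Theta$ becomes.

**Small errors are corrected first.** By Eq. 3, mode $i$ has price $d_i^2/2$. The price of the whole task is $\|\Theta_0\|^2/2$, which involves only the largest initial error. Feature variances and correlations affect how quickly reward arrives, but they affect neither the prices nor the order. This contrasts with deep linear networks trained by supervision from small weights, which learn the strongest modes first (Saxe et al., 2014).

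**The implicit curriculum is a transfer of error.** Vastola and Rajan (2026a) observe that weight errors can transiently grow. Eq. 4 shows where this growth comes from. To leading order, $WW^T+bb^T$ never increases in any direction, so the weights can only gain error that the bias has lost.

Some hypothesis on the initialization is needed. With $F=0$ and a standard Gaussian $\phi$, Eq. 2 gives $b=b_0e^{-R/\epsilon^2}$. A featureless agent waits exponentially long, but needs a vanishing amount of reward. We conclude that **an agent that can use its features to find the target pays half its squared initial error, mode by mode.**

## 4 The cheapest mode determines learning time

We now translate Theorem 1 back into ordinary time. Each learned mode raises the reward rate by a factor of roughly $1/\epsilon$, so later modes are paid for almost immediately.

Assume that $W_0$ has rank $D$. Let $\bar\Theta(R)$ solve $d\bar\Theta/dR=\nabla\log q(\bar\Theta)$ with $\bar\Theta(0)=\Theta_0$. Let $\tau_i$ be the first time at which the solution of Eq. 2 has $\sigma_i\le2\delta$.

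**Theorem 2.** *The path $\bar\Theta$ exists for $0\le R<d_1^2/2$ and satisfies $\bar\Theta\bar\Theta^T=K_0-2RI$. As $\epsilon\to0$, every $\tau_i$ converges to the same time*

$$\tau_*:=\int_0^{d_1^2/2}\frac{dR}{q(\bar\Theta(R))}\ \le\ \frac1{q(\Theta_0)}\int_0^{d_1^2/2}\prod_{i=1}^D\sqrt{1-\frac{2R}{d_i^2}}\;dR\ \le\ \frac{d_1^2}{3\,q(\Theta_0)}, \tag{6}$$

*and $\tau_{i+1}-\tau_i=O(\delta^i)$. For $\tau<\tau_*$, the solution converges to $\bar\Theta$, traversed at the rate $dR/d\tau=q$. For $\tau>\tau_*$, it converges to zero.*

**Learning ends in a jump.** Just before $\tau_*$, mode $i$ has limiting size $(d_i^2-d_1^2)^{1/2}$. Just after, it has size zero. If the smallest mode is much smaller than the others, the total error barely moves before it disappears. Since $q(c\Theta)=c^{-D}q(\Theta)$, multiplying $\Theta_0$ by $c>0$ multiplies $\tau_*$ by exactly $c^{D+2}$.

**Gaussian states.** Suppose $z\sim\mathcal N(0,sI)$. Let $V:=sWW^T$ and $E:=b^TV^{-1}b$. Vastola and Rajan (2026a) found that, for very large $s$, the weights adjust until the *variance-matching condition* $E=1$ holds. Theorem 2 lets us treat every $s>0$. Define

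$$E_*:=(1-1/s)_+,\qquad \chi(E):=\sqrt{1+sE}\;e^{-E/2},\qquad \mathcal I:=(2\pi s)^{D/2}\int_0^{d_1^2/2}\prod_{i=1}^D\sqrt{d_i^2-2R}\;dR .$$

**Corollary 3.** *Along $\bar\Theta$,*

$$\frac{dE}{dR}=2s\,|V^{-1}b|^2\Big(1-\frac1s-E\Big),\qquad\text{and}\qquad \frac{\mathcal I}{\chi(E_*)}\le\tau_*\le\frac{\mathcal I}{\chi(E_0)} . \tag{7}$$

Thus variance matching occurs at $E=1-1/s$, and there is no positive matched value when $s\le1$. If $E_0=E_*$, the two bounds coincide and the first inequality in Eq. 6 is an equality.

For $D=1$ and $s\ge1$, a matched initialization has $\tau_*=\frac13\sqrt{2\pi}\,e^{(1-1/s)/2}d_1^3$. As $s\to\infty$, this recovers the cubic learning time of Vastola and Rajan, including its constant. For $D\ge2$, their cubic expression is proportional to $\epsilon^{D-1}$, and describes motion after the errors orthogonal to $b$ have decayed. This is the scale of the last interval $\tau_D-\tau_{D-1}$, which is negligible for a small target. Moreover, the lower bound in Eq. 7 grows like $s^{(D-1)/2}$, so very variable features slow learning down. We conclude that **for a small target, essentially all learning time is spent on the smallest error mode.**

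## 5 Sampling noise raises the price

The noise-to-signal ratio of REINFORCE can be very large (Han and Yang, 2026), so one might expect Theorem 1 to be an artifact of averaging. We now study Eq. 1 itself, again assuming that $W_0$ has rank $D$. The relevant measure of noise is

$$\nu:=h\,\epsilon^{-D-2}\int\psi^2 .$$

If $\nu$ is held fixed as $\epsilon\to0$, the parameters remain random in the limit.

**The law holds along individual runs.** Let $J_n:=\sum_{j<n}\|\Theta_{j+1}-\Theta_j\|_F^2$ be the total squared step length.

**Theorem 4.** *Fix $a,\tau_0,\nu_0>0$, and let $N$ be the first $n$ for which $\sigma_1(\Theta_n)<a$ or $hn\ge\tau_0$. Uniformly in $\nu\le\nu_0$,*

$$\mathbb E\max_{n\le N}\Big\|K_n-K_0+\Big(2R_n-\frac{J_n}D\Big)I\Big\|_F^2=O(\epsilon^2),\qquad \mathbb E J_N=O(\nu). \tag{8}$$

Noise adds the same amount to every squared singular value, so their gaps are conserved. The reason is that rewarded states nearly satisfy $\Theta x=0$. Each update is therefore almost orthogonal to the rows of $\Theta$, and moves $\Theta$ much more than it moves $K$.

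**The expected price diverges at a critical learning rate.** Suppose $z\sim\mathcal N(0,sI)$ and $F>D$, and put $m_0:=1+s(F-D)$. We show in Appendix D that, as $\epsilon\to0$ at fixed $\nu>0$, the process $(K_n,b_n,R_n)$ converges in law to a diffusion, locally on $\{K\succ bb^T\}$. With $R$ as its time variable, this diffusion is

$$db=-V^{-1}b\,dR+\sqrt\nu\,dB,\qquad dK=-\big(2-\nu m_0-\nu sE\big)I\,dR, \tag{9}$$

where $V=s(K-bb^T)$ and $B$ is a standard Brownian motion. Let $\lambda$ be the smallest eigenvalue of $K$. The price of the first mode is

$$R_*:=\lim_{a\downarrow0}\inf\{R:\lambda(R)\le a\},\qquad\inf\emptyset:=\infty .$$

**Theorem 5.** *For Eq. 9, $\mathbb ER_*<\infty$ if and only if*

$$\nu<\nu_*:=\frac4{m_0+\sqrt{m_0^2+4sD}} .$$

*In that case,*

$$\mathbb ER_*=\frac{d_1^2+\frac{\nu s}2\big(|b_0|^2-\mathbb E|b(R_*)|^2\big)}{2-m_0\nu-\frac12sD\nu^2},\qquad\text{where }|b(R_*)|^2\le d_D^2-d_1^2 . \tag{10}$$

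*If $\nu\ge2/m_0$, no error mode ever decreases.*

When $D=1$, or more generally when all initial modes have equal size, $b(R_*)=0$ and Eq. 10 is fully explicit. As $\nu\to0$, it reduces to $d_1^2/2$. The two negative terms in the denominator have different origins. The linear term comes mainly from noise along the $F-D$ feature directions that a hit leaves unconstrained. The quadratic term comes from diffusion of the bias, which forces hits to occur at increasingly atypical states. We conclude that **noise surcharges all modes equally, and makes the expected price infinite at a learning rate that does not depend on the initialization.**

## 6 Discussion

We found that sparse-reward pursuit is simple when progress is measured in reward. Each error mode has a fixed price, and the state distribution only determines how quickly the agent can pay it.

**Relation to conservation laws.** Symmetries of a loss are known to give conserved Gram matrices under gradient flow (Du et al., 2018; Kunin et al., 2021), and gradient noise is known to make these quantities drift (Ziyin et al., 2024). Eq. 5 and Theorem 4 draw on these ideas. Here, however, the transformation rescales the objective instead of preserving it, which is why cumulative reward appears. The scaling property also breaks down each time a mode is learned, and Theorem 1 shows that the law continues through these singularities. The result also resembles the perceptron mistake bound (Novikoff, 1962), which controls the number of informative updates by a squared distance. Eq. 3 is an asymptotic equality, and it holds separately for each mode.

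**Limitations.** Our results concern linear policies, open-loop tasks and no effort cost, with dimensions fixed as $\epsilon\to0$. Theorems 1 and 2 follow the average dynamics through all $D$ modes. Theorems 4 and 5 follow the stochastic dynamics only up to the first, and we do not prove that the later prices survive noise. Theorem 5 is a statement about the limiting diffusion, and an infinite expected price does not imply that every run fails.

## Appendix A: Derivation of the reward law

In this appendix, we prove Theorem 1. From here on, a prime denotes $d/dR$, and $c,C$ are positive constants that may change from line to line.

### A.1 Reward as a time variable

Choose $z_0$ with $W_0z_0+b_0=0$. The set where $|z-z_0|\le1$ and $|W_0(z-z_0)|\le\epsilon$ has volume at least $c\epsilon^D$, and $\rho(z)\phi(u)\ge c$ on it. Hence $p_\epsilon(\Theta_0)\ge c_0$ for some $c_0>0$ independent of $\epsilon$.

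The field $\nabla p_\epsilon$ is Lipschitz, so Eq. 2 has a global solution, and $p_\epsilon$ is nondecreasing along it. Thus $p_\epsilon\ge c_0$ at all times and $R$ ranges over $[0,\infty)$.

Let $\langle\cdot\rangle$ denote the average over $z$ with density proportional to $\rho(z)\phi(u)$. Then

$$\Theta'=\nabla\log p_\epsilon,\qquad K'=A+A^T,\qquad A:=(\nabla\log p_\epsilon)\Theta^T=\langle\nabla\log\phi(u)\,u^T\rangle .$$

### A.2 A scaling identity that survives degeneracy

**Lemma A.** *There are constants $C,k$ such that every $\Theta$ with $p_\epsilon(\Theta)\ge c_0$ satisfies*

$$\|\Theta^T(I+A)\|\le\delta:=C\epsilon\log^k(1/\epsilon).$$

*Proof.* For small $c$, the quantities $\mathbb Ee^{c|z|}$, $\sup\phi$ and $\sup_u\phi(u)e^{c|u|}$ are finite. Therefore

$$\langle e^{c|z|}\rangle+\langle e^{c|u|}\rangle\le C\epsilon^{-D}/c_0 .$$

By Markov's inequality, the $j$-th moments of $|z|$ and $|u|$ are $O(\log^j(1/\epsilon))$. By regularity, $\langle z\rangle$, $\langle u\rangle$, $A$ and $\langle\nabla\log\rho(z)\,u^T\rangle$ are then bounded by a constant times a power of $\log(1/\epsilon)$.

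Next, $\int\nabla_z[\rho(z)\phi(u)u^T]\,dz=0$. Expanding the derivative with $\partial u/\partial z=W/\epsilon$ gives

$$W^T(I+A)=-\epsilon\,\langle\nabla\log\rho(z)\,u^T\rangle .$$

Averaging the identity $b=\epsilon u-Wz$ gives

$$b^T(I+A)=\epsilon\langle u\rangle^T(I+A)-\langle z\rangle^TW^T(I+A).$$

Together these displays bound all rows of $\Theta^T(I+A)$. ∎

### A.3 Evolution of singular values

The ordered eigenvalues of the $C^1$ path $K$ are locally Lipschitz. By first-order perturbation theory (Kato, 1976, Ch. II, §5), at each $R$ there is an orthonormal eigenbasis $v_i$ in which their right derivatives equal $v_i^TK'v_i$. Write $r_i:=-v_i^TAv_i$, so that $(\sigma_i^2)'=-2r_i$.

If $\sigma_i>0$, let $w_i:=\Theta^Tv_i/\sigma_i$. This is a unit vector with $v_i=\Theta w_i/\sigma_i$. Lemma A then gives

$$|1-r_i|=\frac{|w_i^T\Theta^T(I+A)v_i|}{\sigma_i}\le\frac\delta{\sigma_i}. \tag{11}$$

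In particular, $\sigma_i$ is strictly decreasing whenever $\sigma_i\ge2\delta$, and it never exceeds $2\delta$ again after reaching that level. While $\sigma_i>2\delta$, put $t:=\delta/\sigma_i<1/2$. Then

$$(\sigma_i^2+4\delta\sigma_i)'=-2r_i(1+2t)\le-2(1-t)(1+2t)\le-2,$$

$$(\sigma_i^2-2\delta\sigma_i)'=-2r_i(1-t)\ge-2(1-t^2)\ge-2 .$$

Integrating, we find

$$d_i^2-2\delta d_i-2R\ \le\ \sigma_i^2\ \le\ \max\{4\delta^2,\ d_i^2+4\delta d_i-2R\}. \tag{12}$$

The lower bound remains valid after $\sigma_i$ reaches $2\delta$, because its left side is nonpositive by then. Both bounds are trivial if $d_i\le2\delta$. Eq. 3 follows.

### A.4 Radially symmetric targets

If $\phi$ is radial, then $\nabla\log\phi(u)$ is parallel to $u$, so $A$ is symmetric. Lemma A and the boundedness of $\sigma_D$ give

$$(K^2)'=2(KA+AK)=-4K+O(\delta).$$

The matrix $\bar K:=(K_0-2RI)_+$ satisfies $(\bar K^2)'=-4\bar K$ exactly. Moreover,

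$$\operatorname{tr}[(K^2-\bar K^2)(K-\bar K)]=\operatorname{tr}[(K+\bar K)(K-\bar K)^2]\ge0 .$$

Hence $(\|K^2-\bar K^2\|_F^2)'\le C\delta\|K^2-\bar K^2\|_F$, and so $\|K^2-\bar K^2\|_F\le C\delta R$.

If $v$ is a unit eigenvector of $K-\bar K$ with eigenvalue $\mu$, then

$$|v^T(K^2-\bar K^2)v|=|\mu|\,v^T(K+\bar K)v\ge\mu^2 .$$

This proves Eq. 4 for $R\le d_D^2/2$. For larger $R$ we have $\bar K=0$, and Eq. 3 suffices. ∎

## Appendix B: Averages in the small-target limit

Let $\mathcal O:=\{\Theta:\operatorname{rank}W=D\}$. For a polynomial $f$, define

$$q_f(\Theta):=\det(WW^T)^{-1/2}\int_{\ker W}(f\rho)(t-W^+b)\,dt$$

on $\mathcal O$, where $W^+$ is the pseudoinverse, and set $q_f:=0$ elsewhere. On $\mathcal O$ we have $q=q_1$ and $q_f/q=\mathbb E[f(z)\mid\Theta x=0]$. A linear change of variables gives, for bounded integrable $H$,

$$\epsilon^{-D}\,\mathbb E[H(u)f(z)]=\int H(u)\,q_f(W,b-\epsilon u)\,du\qquad(\Theta\in\mathcal O). \tag{13}$$

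**Lemma B.**

1. *The function $q$ is positive and $C^2$ on $\mathcal O$. Locally uniformly there, $p_\epsilon\to q$ and $\nabla p_\epsilon\to\nabla q$.*
2. *Fix $a>0$ and suppose $|H(u)|\le Ce^{-c|u|}$. Uniformly on $\{\sigma_1(\Theta)\ge a\}$, the function $q_f$ is bounded, it tends to zero with the smallest singular value of $W$, and*

$$\epsilon^{-D}\,\mathbb E[H(u)f(z)]=q_f(\Theta)\int H+O(\epsilon).$$

*Proof.* For part 1, locally append fixed rows to $W$ to make an invertible matrix $\hat W$. Then

$$q=|\det\hat W|^{-1}\int\rho\big(\hat W^{-1}(-b,t)\big)\,dt .$$

The integrand and its first two derivatives in $(W,b)$ are $O(e^{-c(|b|+|t|)})$, locally uniformly in $W$. So $q$ is $C^2$, with derivatives bounded uniformly in $b$. Now apply Eq. 13 with $H=\phi$ and $f=1$.

For part 2, let $\omega$ be the smallest singular value of $W$, and let $v$ be a unit vector with $|W^Tv|=\omega$. Since $W^+b\perp\ker W$, on $\mathcal O$ we have

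$$|q_f|\le C\omega^{-D}e^{-c|W^+b|},\qquad|\nabla_bq_f|\le C\omega^{-D-1}e^{-c|W^+b|}.$$

If $\sigma_1\ge a/2$ and $\omega\le a/4$, then $|v^Tb|\ge a/4$, so $|W^+b|\ge a/(4\omega)$. Both quantities are therefore bounded on $\mathcal O\cap\{\sigma_1\ge a/2\}$, and both vanish as $\omega\to0$.

Now let $\sigma_1\ge a$ and split the expectation at $|u|=a/(2\epsilon)$. Larger values of $|u|$ contribute $O(\epsilon^{-D}e^{-c/\epsilon})$. If $\omega=0$, then $|u|\ge|v^Tb|/\epsilon\ge a/\epsilon$ always, and we are done. Otherwise, apply Eq. 13 to the smaller values. For these, the segment from $(W,b)$ to $(W,b-\epsilon u)$ stays in $\{\sigma_1\ge a/2\}$. Hence $q_f(W,b-\epsilon u)=q_f(\Theta)+O(\epsilon|u|)$, and integrating gives the claim. ∎

## Appendix C: Analysis of the collapse

### C.1 The limiting path

By Eq. 5, $\bar\Theta\bar\Theta^T=K_0-2RI$ for as long as $\bar\Theta$ exists in $\mathcal O$. Fix $R_0<d_1^2/2$. For $R\le R_0$, the path is bounded and $\sigma_1$ is bounded away from zero. Since $q$ is nondecreasing along the path, Lemma B(2) keeps $W$ away from rank deficiency. The path therefore stays in a compact subset of $\mathcal O$ and exists up to $R_0$.

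Lemma B(1) and Grönwall's inequality now give $\Theta(R)\to\bar\Theta(R)$ uniformly on $[0,R_0]$.

### C.2 Growth of the reward rate

Take $\epsilon$ small enough that $d_1>2\delta$. The matrices $v_iw_i^T$ of Appendix A.3 are orthonormal, and $v_i^T(\nabla\log p_\epsilon)w_i=-r_i/\sigma_i$. Hence

$$(\log p_\epsilon)'=\|\nabla\log p_\epsilon\|_F^2\ge\sum_{i:\,\sigma_i>2\delta}\frac{r_i^2}{\sigma_i^2}.$$

For $\sigma_i>2\delta$, Eq. 11 gives

$$\Big(\log\sigma_i+\frac\delta{\sigma_i}\Big)'=-\frac{r_i}{\sigma_i^2}\Big(1-\frac\delta{\sigma_i}\Big)\ge-\frac{r_i^2}{\sigma_i^2}.$$

Put $\hat\sigma_i:=\max(\sigma_i,2\delta)$. Then $\log p_\epsilon+\sum_i(\log\hat\sigma_i+\delta/\hat\sigma_i)$ is nondecreasing, so

$$\frac1{p_\epsilon(\Theta(R))}\le\frac1{p_\epsilon(\Theta_0)}\prod_{i=1}^D\frac{\hat\sigma_i}{d_i}\,e^{\delta/\hat\sigma_i}. \tag{14}$$

### C.3 Proof of Theorem 2

Letting $\epsilon\to0$ in Eq. 14 at fixed $R<d_1^2/2$ and integrating gives the first inequality of Eq. 6. Keeping only the factor $i=1$ gives the second.

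By Appendix A.3, $R(\tau_i)=d_i^2/2+O(\delta)$. After $\tau_i$, Eq. 14 gives $1/p_\epsilon=O(\delta^i)$. Since $d\tau=dR/p_\epsilon$, we obtain $\tau_{i+1}-\tau_i=O(\delta^i)$. Since $1/p_\epsilon\le1/c_0$, dominated convergence gives

$$\tau_1=\int_0^{R(\tau_1)}\frac{dR}{p_\epsilon}\ \longrightarrow\ \tau_* .$$

Convergence for $\tau<\tau_*$ follows from Appendix C.1. For $\tau>\tau_*$, we have $\tau>\tau_D$ once $\epsilon$ is small, and then $\|\Theta(\tau)\|\le2\delta$. ∎

### C.4 Proof of Corollary 3

Let $Q:=b^TK^{-1}b$ and $Y:=1/(1-Q)$. Applying the rank-one inverse and determinant formulas to $V=s(K-bb^T)$ gives

$$Y=1+sE,\qquad V^{-1}b=\frac Ys\,K^{-1}b,\qquad q=\frac{e^{-E/2}}{\sqrt{(2\pi)^D\det V}}=\frac{\chi(E)}{\sqrt{(2\pi s)^D\det K}}. \tag{15}$$

Using $b'=-V^{-1}b$ and $K'=-2I$, we find $Q'=2|K^{-1}b|^2(1-Y/s)$. Substituting into $E'=Y^2Q'/s$ gives the ODE in Eq. 7.

So $E$ stays between $E_0$ and $E_*$. On $[0,\infty)$, the function $\chi$ increases up to $E_*$ and decreases after it. Hence $\chi(E_0)\le\chi(E)\le\chi(E_*)$, and inserting Eq. 15 into the definition of $\tau_*$ gives both bounds. ∎

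## Appendix D: Dynamics with finite steps

### D.1 One-step moments

Expectations in this subsection are conditional on the current $\Theta$, with $\sigma_1(\Theta)\ge a$. Let $P(u,\xi)$ and $f(z)$ be polynomials, and let $j\ge1$. The function $H(u):=\mathbb E_\xi[\psi(u+\xi)^jP(u,\xi)]$ decays exponentially. Put $\tilde\nu:=\nu/\!\int\psi^2$, so that $h\epsilon^{-D}=\tilde\nu\epsilon^2$. Lemma B(2) and the substitution $y=u+\xi$ give

$$\mathbb E[(hG)^jPf]=h(\tilde\nu\epsilon^2)^{j-1}\Big\{q_f\int\psi(y)^j\,\mathbb E_\xi P(y-\xi,\xi)\,dy+O(\epsilon)\Big\}. \tag{16}$$

### D.2 Proof of Theorem 4

Since $\Theta x=\epsilon u$, the increment of $K_n+(2R_n-J_n/D)I$ is exactly

$$Z=hG\,(\xi u^T+u\xi^T+2I)+\epsilon^{-2}(hG)^2|x|^2\Big(\xi\xi^T-\frac{|\xi|^2}DI\Big).$$

For both terms, the integral in Eq. 16 vanishes. This is because $\mathbb E[\xi(y-\xi)^T]=-I$ and $\mathbb E[\xi\xi^T]=I$. Hence $\mathbb EZ=O(h\epsilon)$. Applying Eq. 16 with $j=2$ and $j=4$ to the squares of the two terms gives $\mathbb E\|Z\|_F^2=O(h\epsilon^2)$.

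There are $O(1/h)$ steps before $N$. The conditional means therefore sum to $O(\epsilon)$. By Doob's inequality, the maximum of the martingale part has mean square $O(\epsilon^2)$.

Finally, Eq. 16 with $j=2$ gives

$$\mathbb E[J_{n+1}-J_n]=h\nu D\big(q_{|x|^2}+O(\epsilon)\big), \tag{17}$$

so $\mathbb EJ_N=O(\nu)$. ∎

### D.3 The diffusion limit

Let $z\sim\mathcal N(0,sI)$. By rotation invariance of $z$, the triple $(K_n,b_n,R_n)$ is a Markov chain. Given $\Theta x=0$, the state has mean $-W^+b$ and variance $s$ in each of $F-D$ directions. Therefore $q_{|x|^2}=q\,(m_0+sE)$.

Lemma B(1), Appendix D.2 and Eqs. 16–17 give the following conditional moments of the increments. They hold up to $o(h)$, locally uniformly on $\{K\succ bb^T\}$.

| Variable | Mean | Second moment |
|---|---|---|
| $R$ | $hq$ | $0$ |
| $K$ | $-hq\,(2-\nu m_0-\nu sE)I$ | $0$ |
| $b$ | $-hq\,V^{-1}b$ | $h\nu q\,I$ |

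Cross moments are $o(h)$ by the Cauchy–Schwarz inequality. The fourth moment of the increment of $b$ is $o(h)$ by Eq. 16.

We use the following result (Stroock and Varadhan, 1979, Theorem 11.2.3). Suppose that a Markov chain's truncated increment means and second moments, divided by $h$, converge locally uniformly to continuous coefficients. Suppose also that jumps above any fixed size have probability $o(h)$, locally uniformly, and that the limiting martingale problem is well posed. Then the interpolated chain converges in law to the corresponding diffusion.

To localize, multiply the increments by a smooth cutoff that is compactly supported in $\{K\succ bb^T\}$ and equals one on any prescribed compact subset. The limiting drift and noise coefficients are then globally Lipschitz, so the theorem applies. Where the cutoff equals one, the time change $dR=q\,d\tau$ yields Eq. 9.

## Appendix E: The critical learning rate

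In this appendix, we prove Theorem 5. Put

$$\Gamma:=2-m_0\nu-\tfrac12sD\nu^2,\qquad\gamma:=d_D^2-d_1^2 ,$$

so that $\Gamma>0$ exactly when $\nu<\nu_*$. The state of Eq. 9 is $(\lambda,b)$, with $K=K_0+(\lambda-d_1^2)I$ and $|b|^2\le\lambda+\gamma$.

If $\nu m_0\ge2$, then $K$ is nondecreasing, $R_*=\infty$ and $\Gamma<0$. So assume $\nu m_0<2$. Since $F>D$, this implies $\nu s<2$.

**A martingale.** Itô's formula gives

$$d|b|^2=(\nu D-2E)\,dR+2\sqrt\nu\,b^TdB,\qquad d\lambda=(\nu m_0+\nu sE-2)\,dR. \tag{18}$$

The terms in $E$ cancel in $\Lambda:=\lambda+\frac{\nu s}2|b|^2$. Hence $\Lambda+\Gamma R$ is a local martingale.

**The solution exists until $R_*$.** Let $\mathcal L$ be the generator of Eq. 9, and let $g:=K^{-1}b$. With $Q$ and $Y$ as in Eq. 15, we have $\partial_\lambda Q=-|g|^2$, $\nabla_bQ=2g$ and $\Delta_bQ=2\operatorname{tr}K^{-1}$. Therefore

$$\mathcal L\log Y=Y\Big\{|g|^2\Big[2-\nu s(F-D)-\Big(\frac2s-\nu\Big)Y\Big]+\nu\operatorname{tr}K^{-1}\Big\}.$$

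Using $Q/(\lambda+\gamma)\le|g|^2\le1/\lambda$ and $YQ=Y-1$, we obtain

$$\mathcal L\log Y\le\frac Y\lambda\Big\{2+\nu D-\Big(\frac2s-\nu\Big)(Y-1)\frac\lambda{\lambda+\gamma}\Big\}.$$

Since $2/s>\nu$, this is bounded above on $\{\lambda\ge a\}$ for each $a>0$. On that set, $U:=\Lambda+\log Y$ is nonnegative, has compact sublevel sets, and satisfies $\mathcal LU\le C_a$.

By optional stopping, the probability that $U$ reaches a level $L$ by time $R$, before $\lambda$ reaches $a$, is at most $(U_0+C_aR)/L$. Letting $L\to\infty$ shows that the solution cannot leave its domain before $R_*$.

**Subcritical rates.** Suppose $\Gamma>0$. Take bounded localizing times $S_n\uparrow R_*$. Then

$$\Gamma\,\mathbb ES_n=\Lambda_0-\mathbb E\Lambda(S_n)\le\Lambda_0, \tag{19}$$

so $\mathbb ER_*<\infty$.

**The exact price.** The equality in Eq. 19 holds for either sign of $\Gamma$. Suppose only that $\mathbb ER_*<\infty$. Localizing the first equation in Eq. 18 gives

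$$2\,\mathbb E\int_0^{R_*}E\,dR\le|b_0|^2+\nu D\,\mathbb ER_*<\infty .$$

By the second equation, the total variation of $\lambda$ is integrable. Hence $\sup\Lambda$ is integrable, and $\lambda\to0$ as $R\uparrow R_*$.

The process $|b|^2$ also converges, since its drift is integrable and its martingale part has finite quadratic variation. Its limit, which we denote by $|b(R_*)|^2$, is at most $\gamma$. Dominated convergence in Eq. 19 gives

$$\Gamma\,\mathbb ER_*=\Lambda_0-\frac{\nu s}2\,\mathbb E|b(R_*)|^2. \tag{20}$$

For $\Gamma>0$, this is Eq. 10.

**Critical and supercritical rates.** Suppose $\Gamma\le0$. From any starting point with $\lambda>\nu s\gamma/2$, the right side of Eq. 20 would be positive. The expected price from such a point must therefore be infinite. By the strong Markov property, it suffices to show that $\lambda$ exceeds $\nu s\gamma/2$ before $R_*$ with positive probability.

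Choose a smooth path $\beta(R)$ in the open unit ball that starts at $K_0^{-1/2}b_0$. Let it reach a point with $\nu/(1-|\beta|^2)>2$ by $R=d_1^2/4$, and stay there. Define

$$\lambda'=\nu s(F-D)+\frac\nu{1-|\beta|^2}-2,\qquad\lambda(0)=d_1^2,\qquad b=K^{1/2}\beta .$$

Then $\lambda\ge d_1^2/2$ throughout, and $\lambda$ eventually grows linearly. Since $Q=|\beta|^2$, this pair solves Eq. 9 with $B$ replaced by a $C^1$ path, which is determined by the equation for $b$.

The noise is additive and the drift is locally Lipschitz. By Grönwall's inequality, the true solution stays uniformly close to this pair on any finite interval, provided $B$ stays sufficiently close to that path. Brownian motion does so with positive probability. Hence $\mathbb ER_*=\infty$. ∎
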